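# Distribution-Free Confidence Intervals for a Randomized Treatment Effect in Censored Median Regression: Near-Optimal Length and a Conditional Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** Least absolute deviation methods for the accelerated failure time model rest on errors with conditional median zero. We ask how short a confidence interval for the coefficient of a binary treatment can be, with $d$ other covariates, if it must cover under every covariate law, every continuous error law of this kind and every independent censoring law. We construct such an interval from Kaplan–Meier weights. Its length is $O_P\{n^{-1/2}+(d\log n/n)^{3/4}\}$ when the treatment is randomized, the errors are regular and independent of it, follow-up is adequate and $d\log n=o(n)$. For normal covariates this order is optimal up to logarithms, in the worst case over the other coefficients, even when the errors are exactly normal. Without censoring and with $(d\log n)^3=o(n)$, the interval is asymptotically no longer than the Wald interval. Computing it takes time $n^{O(d)}$. If the continuous learning with errors problem is hard, then at polynomial sample sizes no polynomial-time interval with the same coverage improves on $\sqrt{d/n}$ by a power of $d$, uniformly over normal linear models. We attain $\sqrt{d/n}$ in polynomial time for those models when there is no censoring and $(d\log n)^3=o(n)$.

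**Keywords** Accelerated failure time model, confidence interval, continuous learning with errors, heteroscedastic errors, Kaplan–Meier estimator, least absolute deviation, oracle property

**MR(2010) Subject Classification** 62N01, 62G15, 62C20, 68Q17

## 1 Introduction

The accelerated failure time (AFT) model relates log survival time linearly to covariates. Fitting it by least absolute deviations (LAD) is attractive because the scale and shape of the errors may change with the covariates, provided that their median stays at zero. Huang et al. [14] proved asymptotic normality of the Kaplan–Meier weighted LAD estimator. Wang et al. [23] added an adaptive penalty and proved an oracle property in fixed dimension. They also gave numerical evidence for growing dimension and reported subsampling standard errors, including one for the treatment indicator of a clinical trial. This leaves a basic question. How precisely can one coefficient be determined when there are many others and the errors really are unrestricted?

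Two kinds of answer are available. Normal approximations give intervals of length $n^{-1/2}$ but need further conditions on the errors. Welsh [24] and He and Shao [13] obtained them for regular error densities when $d^3/n\to0$, up to logarithms. Sign methods need no such conditions, and they give exact joint confidence regions (Chernozhukov et al. [9]; Coudin and Dufour [11]; see also Xie and Wang [25]). However, projecting a joint confidence ball on one coordinate gives length of order $\sqrt{d/n}$. Exact tests of a single coefficient exist for exchangeable errors (Lei and Bickel [15]), which excludes heteroscedasticity. Medarametla and Candès [17] studied distribution-free inference for a conditional median without a linear model. To our knowledge, the best possible length in the linear model was not known, with or without a limit on computation.

In this paper we treat the coefficient of a binary treatment. We require coverage over the whole model and measure length at well-behaved laws under which the treatment is randomized. There are two main results.

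First, for normal covariates and errors, the optimal length is $n^{-1/2}+(d/n)^{3/4}$ up to logarithms. The upper bound holds for any law of the other covariates, and it allows censoring when follow-up is adequate. The exponent $3/4$ is that of Bahadur's remainder [1]. Here it limits every procedure, so root-$n$ distribution-free inference ends near $d=n^{1/3}$.

Second, in the same normal model, an interval that improves on $\sqrt{d/n}$ by a factor of order $\sqrt k$ solves the continuous learning with errors (CLWE) problem of Bruna et al. [7] in dimension $k$. If CLWE is hard, polynomial-time intervals therefore cannot beat projection by any power of $d$, at any polynomial sample size. Least squares estimates the coefficient at the root-$n$ rate in this model, so the barrier concerns only the coverage guarantee. It differs in this respect from the barriers to heteroscedastic estimation studied by Compton and Schramm [10].

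Section 2 constructs the interval. Section 3 gives its coverage, its length and the lower bound. Section 4 treats computation, Section 5 gives two examples, and Section 6 records the limitations. All proofs are in the Appendix.

## 2 Method

Let $T$ be the log failure time and $X=(x,z^\top)^\top$, where $x\in\{-1,1\}$ is the treatment and $z\in\mathbb R^d$ may include a constant. The model is

$$T=\beta_0^\top X+\varepsilon=b_0x+\gamma_0^\top z+\varepsilon. \tag{2.1}$$

With censoring time $C$, we observe $n$ independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$. Write $\mathbb P_n$ for the sample average. Fix $\alpha\in(0,1)$, and assume $n>2/\alpha$ and

$$\eta=(d+1)\log n/n\le1.$$

Choose a time horizon $\tau$. Let $G(t)=\Pr(C\ge t)$, let $\hat G$ be its left-continuous Kaplan–Meier estimator, and put

$$\hat\omega=\delta I(Y\le\tau)/\hat G(Y).$$

For failures up to $\tau$, these are $n$ times the Kaplan–Meier weights of [14, 23] (Satten and Datta [20]). In particular $\mathbb P_n\hat\omega\le1$. For $\beta=(b,\gamma^\top)^\top$, define

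$$\hat s(\beta)=1-2\hat\omega I(Y\le\beta^\top X),\qquad J_\beta=I(|b|+\gamma^\top z\le\tau),$$

and

$$D_n(\beta)=\sup_{v\in\mathbb R^{d+1}}\mathbb P_n\big[\hat s(\beta)\{J_\beta I(v^\top X<0)-I(v^\top X>0)\}\big],\qquad S_n(\beta)=\mathbb P_n[xJ_\beta\hat s(\beta)].$$

The interval $I_n$ is the closed convex hull of

$$\{b:\ D_n(b,\gamma)\le q_1\text{ and }|S_n(b,\gamma)|\le q_2\text{ for some }\gamma\}. \tag{2.2}$$

To define the thresholds, let $\hat\pi=\mathbb P_nI(Y>\tau)-\{\log(6/\alpha)/(2n)\}^{1/2}$. If $\hat\pi\le0$, set $I_n=\mathbb R$. Otherwise take

$$q_1=c_\alpha\hat\pi^{-2}\eta^{1/2},\qquad q_2=c_\alpha\hat\pi^{-2}n^{-1/2},$$

where $c_\alpha$ is a sufficiently large constant depending only on $\alpha$.

When there is no censoring, take $\tau=\infty$ and $\hat\omega=\hat\pi=1$. In that case replace $q_2$ by the $(1-\alpha+1/n)$-quantile of the absolute mean of $n$ independent fair signs.

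The statistic $D_n$ is a censored version of regression depth (Rousseeuw and Hubert [19]), and the trimming by $J_\beta$ follows Powell [18]. Restricting a nuisance parameter by a preliminary test is the device of Berger and Boos [3]. Chaudhuri and Zivot [8] combined it with an efficient score in fixed dimension.

## 3 Asymptotic Properties

Coverage requires two conditions.

(C1) Given $X$, the error has a continuous distribution function equal to $1/2$ at zero.

(C2) The censoring time is independent of $(X,T)$.

We call an interval *distribution-free* if it covers $b_0$ with probability at least $1-\alpha$ under every law satisfying (2.1), (C1) and (C2). Intervals designed for uncensored data are judged on uncensored laws.

**Theorem 3.1** (Coverage) *The interval $I_n$ is distribution-free.*

For the length, the law and the dimension may depend on $n$. We impose the following conditions uniformly in $n$.

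(C3) The treatment $x$ is a fair sign independent of $(z,\varepsilon)$.

(C4) The conditional densities $f(t|z)$ of $\varepsilon$ are bounded and equicontinuous at $t=0$, and $f(0|z)$ is bounded away from zero. Write $\bar f=Ef(0|z)$.

(C5) If there is censoring, then $\Pr(Y>\tau)$ is bounded away from zero, and $\Pr(|b_0|+\gamma_0^\top z>\tau-u_0)\le n^{-1/2}$ for a fixed $u_0>0$.

No moment or eigenvalue condition is placed on $z$.

**Theorem 3.2** (Length) *Under* (C1)–(C5), *if $\eta\to0$, then*

$$|I_n|=O_P(n^{-1/2}+\eta^{3/4}).$$

*If in addition there is no censoring and $(d\log n)^3=o(n)$, then*

$$|I_n|\le\{1+o_P(1)\}\frac{\Phi^{-1}(1-\alpha/2)}{\bar f\sqrt n}.$$

The sandwich variance of the LAD estimator of $b_0$ is $1/(4n\bar f^2)$. The last bound is therefore the length of the Wald interval, and in this regime finite-sample coverage costs nothing to first order.

The lower bounds use a small submodel. Fix the law of $z$, and let $x$ be an independent fair sign. Let $\mathcal N$ consist of the laws

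$$T=bx+\gamma^\top z+U,\qquad U\mid X\ \text{ has density }\ \phi(t)\{1+x\psi(t)\}, \tag{3.1}$$

where $\phi$ is the standard normal density and

$$\psi(t)=a\sin(\lambda t)e^{-\kappa t^2/2},\qquad 0\le a\le0.9,\quad\lambda>0,\quad\kappa\ge0.$$

Denote the law with $b=0$ by $P_{\gamma,\psi}$. Thus $P_{\gamma,0}$ is the normal linear model without a treatment effect.

**Lemma 3.3** (Median shift) *The law $P_{\gamma,\psi}$ satisfies* (2.1) *and* (C1) *with $\gamma_0=\gamma$ and a treatment coefficient $b_\psi$ depending only on $\psi$. If $\lambda^2\ge1+\kappa$, then $b_\psi\ge a/(4\lambda)$.*

**Theorem 3.4** (Lower bound) *Let $\alpha\le1/10$, $n\ge20$ and $1\le d\le n/2$. Suppose that, for some $\nu\in(0,1]$,*

$$Ezz^\top\preceq I,\qquad |Ee^{i\xi^\top z}|\le e^{-\nu^2\|\xi\|^2/2}\quad(\xi\in\mathbb R^d).$$

*Fix any independent censoring law, or no censoring. Let $I$ be a possibly randomized interval with coverage at least $1-\alpha$ throughout $\mathcal N$. Then there is a $\gamma$ with $\|\gamma\|\le3\sqrt{d/n}$ such that*

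$$P_{\gamma,0}\left(|I|\ge\max\left\{\frac1{4\sqrt n},\ \frac{\nu\,(d/n)^{3/4}}{1200\sqrt{\log n}}\right\}\right)>\frac12.$$

For $z\sim N(0,I)$ we have $\nu=1$. The laws in the conclusion then satisfy (C1)–(C5) if $\eta\to0$ and, when there is censoring, $\tau>0$ and $\Pr(C>\tau)>0$ are fixed. Theorems 3.2 and 3.4 thus agree up to logarithms. The long interval occurs at exactly normal errors. The other members of $\mathcal N$ enter only through the coverage requirement.

## 4 Computation

The statistics in (2.2) are constant on the faces of an arrangement of $O(n)$ hyperplanes in $\beta$, and the same is true of the dependence on $v$. Enumeration computes $I_n$ in $n^{O(d)}$ operations. We count operations on real numbers throughout.

**A hard problem.** In $\mathrm{CLWE}_k$ one receives independent pairs $(g_i,\vartheta_i)$ with $g_i\sim N(0,I_k)$. In the *uniform* case, $\vartheta_i$ is uniform on $[0,2\pi)$ and independent of $g_i$. In the *planted* case,

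$$\vartheta_i=\sqrt{8\pi k}\,w^\top g_i+N_i\pmod{2\pi},$$

where $w$ is one uniformly distributed unit vector and the $N_i$ are independent standard normal variables. The task is to distinguish the two cases.

This is the problem of Bruna et al. [7] with frequency $2\sqrt k$ and noise width $(2\pi)^{-1/2}$ in their normalization. They prove that a polynomial-time distinguisher would give polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. We use the following hypothesis.

(H) No randomized polynomial-time algorithm solves $\mathrm{CLWE}_k$ with advantage $1/5$ for all large $k$.

**Theorem 4.1** (Reduction) *Let $z\sim N(0,I_d)$, with no censoring. Let $100\le d\le n$, $1\le k\le d$ and $\alpha\le1/10$. Suppose that an interval $I$ has coverage at least $1-\alpha$ throughout $\mathcal N$ and that*

$$\sup_\gamma P_{\gamma,0}\left(|I|\ge\frac1{402}\sqrt{\frac d{nk}}\right)\le\frac12.$$

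*Then $\mathrm{CLWE}_k$ can be solved with advantage $1/5$ from $n$ samples, using one evaluation of $I$ and $\mathrm{poly}(n)$ further operations.*

**Corollary 4.2** (Computational barrier) *Assume* (H). *Let $z\sim N(0,I_d)$, with no censoring, and let $\alpha\le1/10$. Fix $K\ge1$ and $\epsilon>0$, and put $n=\lceil d^K\rceil$. No polynomial-time interval with coverage $1-\alpha$ throughout $\mathcal N$ satisfies*

$$\sup_\gamma P_{\gamma,0}\big(|I|\ge d^{-\epsilon}\sqrt{d/n}\big)\le1/2$$

*for all large $d$.*

Both statements extend to any independent censoring law that can be sampled in polynomial time, since the reduction can censor its own output. Theorem 4.1 also shows that a root-$n$ interval solves CLWE in dimension proportional to $d$.

CLWE was used to prove hardness of agnostic learning by Diakonikolas et al. [12] and Tiegel [21]. In our reduction the median model is correctly specified in both cases, and the secret is hidden in the estimation error of $\gamma$.

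**Algorithm.** For uncensored data, the following interval can be computed in polynomial time. Compute the least squares estimate $\tilde\beta=(\tilde b,\tilde\gamma^\top)^\top$ from the first $\lfloor n/2\rfloor$ observations. Let $\tilde{\mathbb P}$ average over the other $\tilde n$. Put $R=T-\tilde\beta^\top X$, $N_h=I(|R|\le h)$ and $W=\mathrm{vec}(XX^\top-I)$, and define

$$p_h=\tilde{\mathbb P}N_h,\qquad m_h=\lambda_{\min}(\tilde{\mathbb P}N_hXX^\top),\qquad k_h=2p_h+2\lambda_{\max}(\tilde{\mathbb P}N_hWW^\top),$$

$$g_h=\|\tilde{\mathbb P}[(1-N_h)\,\mathrm{sgn}(R)X]\|,\qquad q=\{\tilde{\mathbb P}\|X\|^2/(\alpha\tilde n)\}^{1/2}.$$

Let

$$\rho_h=\frac{2hp_h}{m_h^{3/2}k_h^{-1/2}-g_h-q}$$

if the denominator is positive, and $\rho_h=\infty$ otherwise. Set $\tilde I_n=\tilde b\pm\min_h\rho_h$, where $h$ runs over the $\tilde n$ absolute residuals. The quantity $k_h$ is a fourth-moment certificate of the kind used by Barak et al. [2].

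**Theorem 4.3** (Polynomial-time interval) *For uncensored data, $\tilde I_n$ is distribution-free. If $x$ is a fair sign, $z\sim N(0,I_d)$ and $\varepsilon\sim N(0,1)$, all independent, and if $(d\log n)^3=o(n)$, then $|\tilde I_n|=O_P(\sqrt{d/n})$.*

## 5 Examples

**Example 5.1** Take standard normal $z$ and $\varepsilon$, as in the simulations of [23], with a randomized treatment and no censoring. Let $n=\lceil d^K\rceil$ and $\alpha\le1/10$. Table 1 gives the best length of a distribution-free interval, in the worst case over $\gamma_0$. Factors smaller than every power of $d$ are omitted.

| Sample size | Unrestricted computation | Polynomial time, under (H) |
|---|---|---|
| $K>3$ | $n^{-1/2}$ | $(d/n)^{1/2}$ |
| $1<K\le3$ | $(d/n)^{3/4}$ | at least $(d/n)^{1/2}$ |

Table 1 Best lengths in the normal linear model

For $K>3$, polynomial-time intervals are thus longer by a factor $d^{1/2-o(1)}$, however large $K$ is.

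**Example 5.2** An oracle property includes root-$n$ estimation of each selected coefficient. Let $z$ be standard normal and $d\le n/2$, and suppose that an estimator $\hat b$ is root-$n$ consistent uniformly over $\mathcal N$. Then $\hat b\pm M/\sqrt n$ has coverage $0.9$ for some $M$ and all large $n$. Theorem 3.4 forces $d^3=O(n\log^2n)$. Under (H), Corollary 4.2 excludes every such polynomial-time estimator when $n=\lceil d^K\rceil$.

Adding a known $\gamma_*^\top z$ to the responses does not change these arguments. They therefore apply when all $d$ covariates are known to have large coefficients, so correct variable selection does not help. The pointwise theorem of [23] is unaffected, but for this design it has no uniform counterpart beyond these limits.

## 6 Remark

Several restrictions remain. The upper and lower statistical bounds differ by a factor $(\log n)^{5/4}$. The length bound assumes a randomized treatment that is independent of the errors, although coverage does not. The lower bounds concern the stated designs, and special designs may permit shorter intervals. The computational barrier is conditional on (H), and we match it only for uncensored data with $(d\log n)^3=o(n)$.

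## Appendix

The letters $c$ and $M$ denote positive constants that may change from line to line.

*Proof of Theorem 3.1* Put $\pi_0=\Pr(Y>\tau)$. If $\pi_0=0$, then $I_n=\mathbb R$ almost surely, so assume $\pi_0>0$. Let $\omega=\delta I(Y\le\tau)/G(Y)$, which lies in $[0,1/\pi_0]$. Without censoring, set $\pi_0=\omega=1$ instead. Define $s(\beta)=1-2\omega I(T\le\beta^\top X)$. By (C2),

$$E[s(\beta)\mid X]=1-2\Pr\{T\le\min(\beta^\top X,\tau)\mid X\}. \tag{A.1}$$

Replacing $\hat s$ by $s$ changes $D_n$ and $S_n$ by at most $2\mathbb P_n|\hat\omega-\omega|$.

We use two published inequalities. The first is the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1]. For a class of sets of VC dimension $V\ge1$, with probability at least $1-1/n$, every set $A$ in the class satisfies

$$|\mathbb P_nA-PA|\le M\{(PA\cdot V\log n/n)^{1/2}+V\log n/n\},$$

where $M$ is absolute. Boolean combinations of at most eight half-spaces in the variables $(X,T,\omega)$ have $V\le M(d+1)$. Since $\omega=\int_0^{1/\pi_0}I(\omega>u)\,du$, on the same event

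$$|(\mathbb P_n-P)(gI_A)|\le M\pi_0^{-1}\{(\eta PA)^{1/2}+\eta\},\qquad g\in\{1,\omega\}, \tag{A.2}$$

for every combination $A$ of at most seven half-spaces.

The second is the inequality of Bitouzé et al. [4], with the roles of $T$ and $C$ exchanged. The exchange is allowed because failure times are almost surely untied. It states that, for an absolute $M$ and all $u>0$,

$$\Pr\Big\{\sqrt n\sup_t\Pr(T>t)\,|\hat G(t)-G(t)|>u\Big\}\le2.5e^{-2u^2+Mu}.$$

Now $|\hat\omega-\omega|=\hat\omega|\hat G(Y)-G(Y)|/G(Y)$ and $\mathbb P_n\hat\omega\le1$. Outside the exceptional event, therefore,

$$\mathbb P_n|\hat\omega-\omega|\le u\pi_0^{-2}n^{-1/2}. \tag{A.3}$$

By (A.1) and (C1), $E[s(\beta_0)\mid X]$ is nonnegative, and it vanishes where $J_{\beta_0}=1$. Hence, with $s$ in place of $\hat s$, each function in the supremum defining $D_n(\beta_0)$ has nonpositive mean. Also $xJ_{\beta_0}s(\beta_0)$ has mean zero and is bounded by $2/\pi_0$.

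Apply (A.2), then (A.3) and Hoeffding's inequality, the last two with failure probability $\alpha/6$ each. For large enough $c_\alpha$, they give

$$D_n(\beta_0)\le c_\alpha\pi_0^{-2}\eta^{1/2},\qquad|S_n(\beta_0)|\le c_\alpha\pi_0^{-2}n^{-1/2}.$$

Hoeffding's inequality also gives $\hat\pi\le\pi_0$ with probability at least $1-\alpha/6$. Thus $b_0\in I_n$ except with probability $1/n+\alpha/2\le\alpha$.

Without censoring, the variables $x_is_i(\beta_0)$ are independent fair signs. The two tests in (2.2) then reject $\beta_0$ with probabilities at most $1/n$ and $\alpha-1/n$. □

*Proof of Theorem 3.2* By (A.3) and (C5), $\mathbb P_n|\hat\omega-\omega|=O_P(n^{-1/2})$. We may work on an event of probability tending to one on which this quantity is at most $\eta^{1/2}$, (A.2) holds and $\hat\pi\ge\pi_0/2$.

Let $\beta$ pass both tests in (2.2). All bounds below are uniform over such $\beta$, and expectations are taken with $\beta$ fixed. Put

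$$t=b-b_0,\qquad V=(\gamma-\gamma_0)^\top z,\qquad\Delta=V+tx,$$

and let $F(\cdot|z)$ be the conditional distribution function of $\varepsilon$. Taking $v=\beta-\beta_0$ in $D_n$ and using (A.2) gives

$$E\big[s(\beta)\{J_\beta I(\Delta<0)-I(\Delta>0)\}\big]\le M\eta^{1/2}.$$

We evaluate the conditional mean of the integrand by (A.1). If $J_\beta=1$, it is $|2F(\Delta|z)-1|$. If $J_\beta=0$, it is

$$I(\Delta>0)\big[2F\{\min(\Delta,\tau-\beta_0^\top X)\mid z\}-1\big].$$

Suppose that $J_\beta=0$ and $|b_0|+\gamma_0^\top z\le\tau-u_0$. Then the last expression is nonnegative in both treatment arms. In an arm with $bx=|b|$ we have $\beta^\top X>\tau$, so there it is at least $2F(u_0|z)-1\ge c$. The values of $z$ with $|b_0|+\gamma_0^\top z>\tau-u_0$ have probability at most $n^{-1/2}$, and the expression is always at least $-1$. It follows that

$$\Pr(J_\beta=0)+E[J_\beta|F(\Delta|z)-1/2|]\le M\eta^{1/2}. \tag{A.4}$$

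By (C4), $|F(u|z)-1/2|\ge c\min(|u|,1)$. In one of the two arms $|\Delta|=|V|+|t|$. So (A.4) gives $E\min(|V|+|t|,1)\le M\eta^{1/2}\to0$. Using (C3) and the boundedness and equicontinuity of the densities, we obtain

$$E[xJ_\beta s(\beta)]=-E\big[J_\beta\{F(V+t|z)-F(V-t|z)\}\big]=-2t\{\bar f+o(1)\}. \tag{A.5}$$

Next,

$$xJ_\beta s(\beta)-xs(\beta_0)=-x(1-J_\beta)s(\beta_0)-2xJ_\beta\omega\{I(T\le\beta^\top X)-I(T\le\beta_0^\top X)\}.$$

The right side is a combination of boundedly many functions of the form in (A.2). Each set involved lies in $\{J_\beta=0\}$, or in the event that $J_\beta=1$ and $T$ falls between the two fitted values. By (A.4) each has probability at most $M\eta^{1/2}$. The centered average of this difference is therefore at most $M\eta^{3/4}$ in absolute value.

Put $\xi_n=(\mathbb P_n-P)[xs(\beta_0)]=O_P(n^{-1/2})$. The second test and (A.5) give

$$\big|\xi_n-2t\{\bar f+o(1)\}\big|\le q_2+2\mathbb P_n|\hat\omega-\omega|+M\eta^{3/4}.$$

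This proves the first claim. Under the additional assumptions, $\hat\omega=\omega$, $\sqrt n\,q_2\to\Phi^{-1}(1-\alpha/2)$ and $\eta^{3/4}=o(n^{-1/2})$. Every accepted $t$ then lies within $q_2/(2\bar f)+o_P(n^{-1/2})$ of $\xi_n/(2\bar f)$, which proves the second. □

*Proof of Lemma 3.3* Since $\psi$ is odd and $|\psi|<1$, the two densities in (3.1) are positive, integrate to one and are reflections of each other. Their medians are thus $xb_\psi$ for a single number $b_\psi$.

Put $\sigma=(1+\kappa)^{-1/2}$ and $u=\lambda\sigma\ge1$. We have

$$\int_0^\infty\sin(ut)e^{-t^2/2}dt=\int_0^ue^{(t^2-u^2)/2}dt\ge\int_0^ue^{-u(u-t)}dt\ge\frac1{2u}.$$

The identity holds because both sides solve $y'=1-uy$ with $y(0)=0$. Hence

$$\frac12-\Pr(U\le0\mid x=1)=\int_0^\infty\psi\phi\ge\frac{a\phi(0)}{2\lambda}.$$

The density of $U$ given $x=1$ is at most $2\phi(0)$, so $b_\psi\ge a/(4\lambda)$. □

*Proof of Theorem 3.4* Independent censoring is a randomization of the complete data, so we may assume that $T$ is observed. As in Low [16], we find two nearly indistinguishable laws whose coefficients must both be covered.

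Suppose first that $1/(4\sqrt n)$ is the larger term. Compare the normal models with $\gamma=0$ and with $b=0$ or $b=1/(4\sqrt n)$. The Kullback–Leibler divergence between the samples is $1/32$, so their total variation distance is at most $1/8$. Under $b=0$, the interval contains both values with probability at least $1-2\alpha-1/8>1/2$.

Suppose now that the second term is larger, which forces $d\ge9\log n$. Set

$$r=\sqrt{d/n},\qquad\rho=r/50,\qquad a=\sqrt r,\qquad\kappa=r^{-2},\qquad\lambda=\frac{6\sqrt{\log n}}{\nu\rho}.$$

Then $a\le0.9$ and $\sigma=(1+\kappa)^{-1/2}\ge\nu\rho$. Lemma 3.3 gives $b_\psi\ge\nu r^{3/2}/(1200\sqrt{\log n})$.

Draw $\gamma\sim N(0,I/n)$. Let $Q_j$ be the law of the data when, given $\gamma$, the first $j$ observations follow $P_{\gamma,\psi}$ and the others follow $P_{\gamma,0}$. We show that

$$\mathrm{TV}(Q_0,Q_n)\le2/n. \tag{A.6}$$

The argument resembles the leftover hash lemma: the other observations leave enough uncertainty about $\gamma$ to average out the oscillation in any single one.

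Fix $j$, and let $\mathcal D$ consist of all observations except the $j$th. The pair $(\gamma,\mathcal D)$ has the same law under $Q_{j-1}$ and $Q_j$. Let $\gamma'$ be a conditionally independent draw from the posterior of $\gamma$ given $\mathcal D$.

*Step 1: the posterior is spread out.* Let $Q$ be the law of $(\gamma,\mathcal D,\gamma')$. Let $Q^\circ$ be the corresponding law when all observations follow $P_{\gamma,0}$, with $\gamma'$ generated from $\mathcal D$ by the same kernel as before. Then $dQ/dQ^\circ=\prod_{i<j}\{1+x_i\psi(U_i)\}$. Since $\int\psi^2\phi\le a^2r=d/n$, its second moment under $Q^\circ$ is at most $e^d$.

Under $Q^\circ$, the law of $\gamma$ given $(\mathcal D,\gamma')$ is normal with precision matrix $H=nI+\sum_{i\ne j}z_iz_i^\top$. For positive definite $B$,

$$E\det(B+zz^\top)=\det(B)\{1+\mathrm{tr}(B^{-1}Ezz^\top)\}\le\det(B+I).$$

Applying this to each $z_i$ in turn gives $E\det H\le(2n)^d$. A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. Bounding the normal density by its maximum, we get

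$$Q^\circ(\|\gamma-\gamma'\|\le\rho)\le(2e\rho^2/r^2)^{d/2}\le e^{-3d}.$$

By the Cauchy–Schwarz inequality,

$$Q(\|\gamma-\gamma'\|\le\rho)\le e^{-d}\le n^{-9}. \tag{A.7}$$

*Step 2: one observation changes little.* Put $\chi=\psi\phi$ and $L(y)=E[\chi(y-\gamma^\top z_j)\mid\mathcal D,z_j]$. Given $(\mathcal D,z_j)$, the two densities of $(x_j,T_j)$ differ by $xL(y)/2$. Thus

$$\mathrm{TV}(Q_{j-1},Q_j)=\tfrac12E\int|L(y)|\,dy.$$

The Fourier transform of $\chi$ is a difference of two Gaussian functions centered at $\pm\lambda$, and it satisfies

$$|\hat\chi(u)|\le\tfrac12\sigma e^{-\sigma^2(|u|-\lambda)^2/2}.$$

The vector $z_j$ is independent of $(\gamma,\gamma')$. By Plancherel's identity, the assumption on $z$ and (A.7),

$$E\int L^2=\frac1{2\pi}\int|\hat\chi(u)|^2\,Ee^{iu(\gamma-\gamma')^\top z_j}\,du\le\frac1{2\pi}\int|\hat\chi(u)|^2\big(e^{-\nu^2\rho^2u^2/2}+n^{-9}\big)\,du.$$

Because $\sigma\ge\nu\rho$,

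$$\tfrac12\sigma^2(|u|-\lambda)^2+\tfrac12\nu^2\rho^2u^2\ge\tfrac14\nu^2\rho^2\lambda^2=9\log n.$$

Also $(8\pi)^{-1}\sigma^2\int e^{-\sigma^2(|u|-\lambda)^2/2}du\le1$. Hence $E\int L^2\le2n^{-9}$.

On $|y|\le n$ we use the Cauchy–Schwarz inequality. On $|y|>n$ we use $|\chi|\le\phi$, $ET_j^2\le2$ and Chebyshev's inequality. This gives $E\int|L|\le2n^{-4}+2n^{-2}$. Summing over $j$ proves (A.6).

*Step 3: conclusion.* Coverage gives $Q_0(0\in I)\ge1-\alpha$ and $Q_n(b_\psi\in I)\ge1-\alpha$. By (A.6),

$$Q_0(|I|\ge b_\psi)\ge1-2\alpha-2/n\ge0.7.$$

The prior probability of $\|\gamma\|>3r$ is at most $1/9$. So $P_{\gamma,0}(|I|\ge b_\psi)>1/2$ for some $\gamma$ with $\|\gamma\|\le3r$. □

**Lemma A.1** *Let $d\ge100$ and $\theta=1/10$. If $N\sim N(0,I_d)$ and $w$ is an independent uniform unit vector, then $\sqrt{1-\theta}\,N+\sqrt{\theta d}\,w$ is within total variation distance $0.09$ of $N(0,I_d)$.*

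*Proof* Let $u$ be the inner product of two independent copies of $w$. Gaussian integration shows that the chi-square divergence from $N(0,I_d)$ satisfies

$$1+\chi^2=(1-\theta^2)^{-d/2}E\exp\{d\theta(u-\theta)/(1-\theta^2)\}.$$

The density of $u$ is at most $\sqrt{d/(2\pi)}\,(1-u^2)^{(d-3)/2}$. The second derivative of $\log(1-u^2)$ is at most $-2$, so

$$\log(1-u^2)\le\log(1-\theta^2)-\frac{2\theta(u-\theta)}{1-\theta^2}-(u-\theta)^2.$$

Substituting and integrating over the real line gives

$$1+\chi^2\le\sqrt{\frac d{d-3}}\,(1-\theta^2)^{-3/2}\exp\left\{\frac{9\theta^2}{2(d-3)(1-\theta^2)^2}\right\}\le1.032.$$

The total variation distance is at most $\sqrt{0.032}/2<0.09$. □

*Proof of Theorem 4.1* Put $r=\sqrt{d/n}$, $\lambda=10\sqrt{8\pi k}/r$ and $\psi(t)=\frac12\sin(\lambda t)$. By Lemma 3.3,

$$b_\psi\ge\frac1{8\lambda}\ge\ell:=\frac r{402\sqrt k}.$$

Let $\bar P_0$ and $\bar P_\psi$ be the mixtures of $P_{\gamma,0}^{\otimes n}$ and $P_{\gamma,\psi}^{\otimes n}$ over $\gamma\sim N(0,I/n)$. We convert the CLWE sample into regression data in four steps. The splitting of a Gaussian vector in the third step is similar to that of Brakerski and Döttling [6].

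1. Append $d-k$ independent standard normal coordinates to each $g_i$, and apply one uniformly random rotation to all of them. Call the resulting vectors $z_i$, and let $Z$ be the matrix with these rows. In the planted case the rotated secret, again written $w$, is uniform on the unit sphere of $\mathbb R^d$ and independent of $Z$.

2. Draw $\mathbf T=(T_1,\dots,T_n)^\top\sim N(0,I+ZZ^\top/n)$. If $\|Z\|_{\rm op}>3\sqrt n$, draw independent fair signs $x_i$ and stop. By Gaussian concentration this has probability at most $e^{-n/2}$.

3. Put $\Sigma=(nI+Z^\top Z)^{-1}$, which satisfies $\Sigma\succeq I/(10n)$, and $\mu=\Sigma Z^\top\mathbf T$. Draw $\gamma_1\sim N\{\mu,\Sigma-I/(100n)\}$.

4. Draw the $x_i\in\{-1,1\}$ independently, with
$$\Pr(x_i=1)=\tfrac12+\tfrac14e^{1/2}\sin\{\lambda(T_i-\gamma_1^\top z_i)-\vartheta_i\}.$$

In the uniform case, the $x_i$ are fair signs independent of each other and of $(Z,\mathbf T)$. The data then have law $\bar P_0$.

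In the planted case, define $\gamma=\gamma_1+rw/10$. Given $(Z,\mathbf T)$, this vector is distributed as the sum of a $N\{\mu,\Sigma-I/(10n)\}$ vector and $(10n)^{-1/2}$ times an independent copy of the vector in Lemma A.1. Its conditional law is therefore within $0.09$ of $N(\mu,\Sigma)$. The latter is the posterior in the model

$$\gamma\sim N(0,I/n),\qquad\mathbf T=Z\gamma+\mathbf U,\qquad\mathbf U\sim N(0,I),$$

with $\gamma$, $Z$ and $\mathbf U$ independent. Step 2 draws $\mathbf T$ from its law given $Z$ in this model. So the law of $(Z,\mathbf T,\gamma)$ is within $0.09+e^{-n/2}<0.1$ of the model.

The argument of the sine in Step 4 equals $\lambda(T_i-\gamma^\top z_i)-N_i$ modulo $2\pi$. Since $E\sin(t-N_i)=e^{-1/2}\sin t$, averaging over the $N_i$ shows that the $x_i$ are conditionally independent with

$$\Pr(x_i=1\mid Z,\mathbf T,\gamma_1,w)=\tfrac12\{1+\psi(T_i-\gamma^\top z_i)\}.$$

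This depends only on $(Z,\mathbf T,\gamma)$, and it is the conditional law of the treatment under $P_{\gamma,\psi}$. Moreover, $U$ is standard normal and independent of $z$ under $P_{\gamma,\psi}$. Hence the data are within $0.1$ of $\bar P_\psi$.

Declare the sample planted if $I$ meets $[\ell,\infty)$. In the planted case this has probability at least $1-\alpha-0.1\ge0.8$. In the uniform case it requires $0\notin I$ or $|I|\ge\ell$, which has probability at most $\alpha+1/2\le0.6$. □

*Proof of Corollary 4.2* We may assume $\epsilon\le1$. Given $k$, take $d=\lceil k^{1/\epsilon}\rceil$. Then $n$ is polynomial in $k$, and $d^{-\epsilon}\le1/(402\sqrt k)$ for large $k$. Theorem 4.1 now contradicts (H). □

*Proof of Theorem 4.3* Put $\Delta=\beta_0-\tilde\beta$ and $S=\mathrm{sgn}(\varepsilon)$, so that $R=\varepsilon+\Delta^\top X$. For every $h$,

$$\{(1-N_h)\,\mathrm{sgn}(R)-S\}\Delta^\top X\ge N_h(|\Delta^\top X|-2h). \tag{A.8}$$

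If $N_h=0$, this is monotonicity of the sign function. If $N_h=1$ and $|\Delta^\top X|>h$, then $S=-\mathrm{sgn}(\Delta^\top X)$. In the remaining case the left side is at least $-|\Delta^\top X|\ge|\Delta^\top X|-2h$.

For a unit vector $v$, we have $(v^\top X)^2=1+\mathrm{vec}(vv^\top)^\top W$. Hence $\tilde{\mathbb P}N_h(v^\top X)^4\le k_h$, and Hölder's inequality gives $\tilde{\mathbb P}N_h|v^\top X|\ge m_h^{3/2}k_h^{-1/2}$.

Given the covariates, the $S_i$ are independent fair signs. By Markov's inequality, $\|\tilde{\mathbb P}SX\|\le q$ with probability at least $1-\alpha$. On this event, averaging (A.8) gives

$$(g_h+q)\|\Delta\|\ge m_h^{3/2}k_h^{-1/2}\|\Delta\|-2hp_h$$

for all $h$ with $p_h>0$ simultaneously. Thus $|\tilde b-b_0|\le\|\Delta\|\le\min_h\rho_h$, which proves coverage.

For the length, put $r=\sqrt{d/n}$. In the normal model $\|\Delta\|=O_P(r)$. Condition on $\tilde\beta$, and take $h=Ar$ for a constant $A\ge1$. For large $n$,

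$$ch\,I(|\Delta^\top X|\le1)\le E[N_h\mid X]\le h,\qquad|E[(1-N_h)\,\mathrm{sgn}(R)\mid X]|\le|\Delta^\top X|.$$

The second bound and Chebyshev's inequality give $g_h+q=O_P(r)$. The first gives $p_h=O_P(h)$. It also gives $EN_hXX^\top\succeq(ch/2)I$ when $\|\Delta\|$ is small, because $E[(v^\top X)^2(\Delta^\top X)^2]\le3\|\Delta\|^2$. The sampling error of this matrix has Frobenius norm $O_P\{(hd^2/n)^{1/2}\}=o_P(h)$. So $m_h\ge ch/4$ with probability tending to one.

Next, $\mathrm{Var}(X^\top BX)\le2\|B\|_F^2$ for every matrix $B$, so $EN_hWW^\top\preceq2hI$. For independent positive semidefinite $p\times p$ matrices $B_i$, Tropp [22] gives

$$E\Big\|\sum_iB_i\Big\|\le2\Big\|\sum_iEB_i\Big\|+M\log(2p)\,E\max_i\|B_i\|.$$

Since $E\max_i\|W_i\|^2\le M(d+\log n)^2$, we get

$$Ek_h\le M\{h+(d+\log n)^2\log n/n\}=O(h).$$

The constants in these bounds do not depend on $A$. Given $\epsilon>0$, we can therefore choose $A$ so that, with probability at least $1-\epsilon$ for large $n$, the denominator of $\rho_h$ is at least $c_\epsilon h$ and its numerator is at most $M_\epsilon h^2$. Lowering $h$ to the largest absolute residual not exceeding it leaves $N_h$ unchanged and does not increase $\rho_h$. Hence $|\tilde I_n|=O_P(r)$. □
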